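# Fully Polynomial Dynamic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dynamic sampler keeps a sample from a Gibbs distribution while the model undergoes local updates. Feng, He, Sun and Yin gave one whose update time is polynomial in the maximum degree $\Delta$ and in $\log n$, provided that a coupling of the Gibbs sampler contracts in every step. They left open matchings and the hardcore model up to the uniqueness threshold. Recent local samplers reach both models, but treat the model parameters as constants. For matchings, their cost is necessarily superpolynomial in $\Delta$.

We give dynamic samplers with total variation error $\epsilon$ and the following expected update times:

- $\mathrm{poly}(\Delta,\lambda,\log(n/\epsilon))$ for matchings in arbitrary graphs with edge weights at most $\lambda$;
- $\mathrm{poly}(\Delta,1/\delta,\log(n/\epsilon))$ for the hardcore and Ising models at distance $\delta$ from the uniqueness threshold, where $\delta$ may tend to zero;
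- $\mathrm{poly}(q,\log(n/\epsilon))$ for $q$-colorings of triangle-free graphs with $q\ge1.764\Delta+2$.

The data structure consists of two pools of independent samples. Each pool supplies the information needed to update the other.

## 1 Introduction

A Markov random field (MRF) on a graph $G=(V,E)$ is given by nonnegative functions on the vertices and edges. Its Gibbs distribution is
$$\mu(\sigma)\propto\prod_{v\in V}\phi_v(\sigma_v)\prod_{uv\in E}\phi_{uv}(\sigma_u,\sigma_v).$$
When one function changes, we would like to repair an existing sample in time much smaller than $n=|V|$. Feng, Vishnoi and Yin [14] introduced this problem.

Feng, He, Sun and Yin [13] solved it by storing a run of the Gibbs sampler and editing it. Their main theorem gives update time polynomial in $\Delta$ and $\log(n/\epsilon)$ under a step-wise coupling condition. The condition covers the hardcore model for $\lambda<2/(\Delta-2)$, and hence matchings of weight $O(1/\Delta)$. Later dynamic samplers need correlations to decay faster than neighborhoods grow [11], weak interactions [19], or a local lemma condition [20].

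The strongest related results concern *local sampling*, which draws one spin from its marginal without preprocessing. Davies and Tan [10] do this exactly, in constant expected time, throughout the uniqueness regime on graphs of fixed degree. Liu, Wang, Yin and Zhou [21] remove the dependence on $\Delta$ for the hardcore and Ising models. They also treat coupling-independent systems with fixed parameters. Marginal samples are the main ingredient of a repair, so we take these results as the benchmark.

They have two limitations. First, the distance $\delta$ from the threshold is fixed. Second, a local sample of a matching costs $\Delta^{\Theta(\log\Delta)}$ probes at any fixed weight, and [21, Theorem 1.8] proves both the upper and the lower bound. The hard instances are trees of depth $\mathrm{poly}(\Delta)$, so extra factors of $\log n$ do not help. Local sampling without stored data therefore cannot supply marginal samples in time $\mathrm{poly}(\Delta,\log n)$.

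**Our results.** We overcome both limitations by storing samples. This solves both concrete open problems of [13] with update time polynomial in all parameters at once.

For matchings, the update time is polylogarithmic whenever $\Delta$ and $\lambda$ are. It is sublinear for $\Delta,\lambda\le n^c$, where $c>0$ is an absolute constant. By comparison, $\Delta^{\Theta(\log\Delta)}$ is sublinear only for $\Delta\le e^{O(\sqrt{\log n})}$. For the hardcore and Ising models, the same two statements hold with $1/\delta$ in place of $\lambda$.

As in Theorem 3.2 of [13], our samples are approximate. The exponents are large, and we have not optimized them. The bounds of [13] remain better in its own regimes, as do the exact bounds of [10, 21] for hardcore and Ising marginals at fixed $\delta$.

**Organization of the paper.** Sections 2–4 give the problem, the results and an overview. Section 5 contains preliminaries. Section 6 reduces dynamic sampling to an estimation problem, which Section 7 solves. The technical proofs are in Sections 8 and 9, and Section 10 concludes.

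## 2 Dynamic Sampling Problem

An instance $\mathcal I$ consists of a graph, a set $Q_v$ of at most $q$ spins for each vertex, and functions $\phi_v:Q_v\to\mathbb R_{\ge0}$ and $\phi_{uv}:Q_u\times Q_v\to\mathbb R_{\ge0}$. Its Gibbs distribution is $\mu_{\mathcal I}$. We write $\Gamma(v)$ for the neighborhood of $v$. Vertex names lie in $[n]$ with $n\ge2$, and degrees are at most $\Delta\ge3$. Both bounds are known in advance.

An instance is *permissive* if, for every $v$ and every assignment $\tau$ to $\Gamma(v)$, some spin $c$ satisfies $\phi_v(c)\prod_{u\in\Gamma(v)}\phi_{uv}(\tau_u,c)>0$. This is the standing assumption of [13].

**Examples.** The first three models below are permissive.

- *Hardcore model.* An independent set $I$ has weight $\lambda^{|I|}$. The uniqueness threshold is $\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta\le12/\Delta$.
- *Ising model.* A configuration $\sigma\in\{\pm1\}^V$ has weight $\exp(\beta\sum_{uv\in E}\sigma_u\sigma_v+\sum_vh_v\sigma_v)$. The threshold is $(\Delta-1)\tanh|\beta|=1$.
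- *Colorings.* The distribution is uniform over proper $q$-colorings.
- *Matchings.* A matching $M$ has weight $\prod_{e\in M}\lambda_e$. We take $Q_v=\Gamma(v)\cup\{\bot\}$ and $\phi_v\equiv1$. The function $\phi_{uv}$ equals $\lambda_{uv}$ if $u$ and $v$ name each other, $0$ if exactly one names the other, and $1$ otherwise.

**Updates.** An update adds or deletes an isolated vertex, adds or deletes an edge, or replaces one function. The updates are fixed independently of the algorithm's randomness and keep the instance inside a given class. All our classes are closed under deleting edges and isolated vertices.

A *dynamic sampler of cost $T$* meets three requirements.

1. At every time it holds an explicit configuration within total variation distance $\epsilon\le1/2$ of the current Gibbs distribution.
2. Each update takes expected time at most $T$.
3. It stores at most $nT$ words between updates.

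The number of updates is unlimited. We start from the empty instance, and any other instance can be loaded with $O(n\Delta)$ updates. Arithmetic and uniform random reals have unit cost.

## 3 Main Results

### 3.1 Dynamic sampling of matchings

**Theorem 3.1 (matchings).** Let $\lambda\ge1$. Matchings in graphs of maximum degree at most $\Delta$, with edge weights in $(0,\lambda]$, have a dynamic sampler of cost $(\lambda\Delta\log(n/\epsilon))^{O(1)}$. The exponent is an absolute constant.

Polynomial dependence on $\lambda$ is necessary if changes are written explicitly. A path on $2k$ vertices has $\binom{k+j}{2j}$ matchings that miss $2j$ vertices. At $\lambda=16k^2$, its perfect matching therefore has probability at least $1/\cosh(1/2)>0.88$. Close the path into a cycle and delete an edge adjacent to the new one. These two updates force $\Omega(\sqrt\lambda)$ changes with constant probability.

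### 3.2 Dynamic sampling of general MRFs

The following condition uses notions defined in Section 5. A *switch* $D=(B,B')$ at $u$ is a pair of boundary conditions that differ on one edge entering $u$. If $u$ takes different spins $c,c'$ on the two sides, a *child* switch $D_w$ arises at each free neighbor $w$.

**Condition 3.2.** Let $\delta,b\in(0,1]$ and $A>0$. The instance is permissive, and there is a potential $\rho$ from switches to $[0,1]$ such that every switch $D=(B,B')$ at a vertex $u$ satisfies the following.

1. *(Decay)* For $(c,c')$ drawn from the optimal coupling of the marginals $\mu_{B,u}$ and $\mu_{B',u}$,
$$\sum_w\big(\mathbb E[\mathbf 1_{c\ne c'}\,\rho(D_w)]\big)^2\le\frac{1-\delta}{\Delta-1}\,\rho(D)^2.$$
2. *(Domination)* $d_{TV}(\mu_{B,u},\mu_{B',u})\le A\rho(D)$.
3. *(Overlap)* $h(B,B'):=\mathbb E_{c\sim\mu_{B,u}}\min\{1,\psi_{B',u}(c)/\psi_{B,u}(c)\}\ge b$.

This condition concerns true marginals, whereas Condition 3.1 of [13] concerns steps of a Markov chain. We do not claim that either implies the other.

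**Theorem 3.3 (general MRFs).** Consider a class of instances satisfying Condition 3.2, and let $P\ge\max\{\Delta,q,A,1/b,1/\delta\}$. Suppose that, under any boundary condition with $m$ free vertices, the Gibbs distribution can be sampled within error $\zeta$ in time $(Pm/\zeta)^{O(1)}$. Then the class has a dynamic sampler of cost $(P\log(n/\epsilon))^{O(1)}$.

**Corollary 3.4.** The following dynamic samplers exist. Here $\delta\in(0,1)$ is arbitrary, $\gamma>0$ is fixed, and $\alpha^*=1.7632\ldots$ solves $\alpha=e^{1/\alpha}$.

| model | regime | cost | regime in [13] |
|---|---|---|---|
| hardcore | $\lambda\le(1-\delta)\lambda_c$ | $\mathrm{poly}(\Delta,\frac1\delta,\log\frac n\epsilon)$ | $\lambda<\frac2{\Delta-2}$ |
| Ising, any fields | $(\Delta-1)\tanh\lvert\beta\rvert\le1-\delta$ | $\mathrm{poly}(\Delta,\frac1\delta,\log\frac n\epsilon)$ | $\Delta\tanh\lvert\beta\rvert<1$ |
| colorings, triangle-free | $q\ge(\alpha^*+\gamma)\Delta+2$ | $\mathrm{poly}(q,\log\frac n\epsilon)$ | $q>2\Delta$, all graphs |

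In the first two rows, the degree of the polynomial is an absolute constant.

## 4 Technique Overview

We repair a sample by following the recursive coupling of Goldberg, Martin and Paterson [15], which runs along the self-avoiding walks of Weitz's tree [24]. In our regimes the coupling is small. The difficulty is that each step needs a conditional marginal.

*Rough estimates suffice.* Given marginals to inverse polynomial accuracy, we usually act on the estimate and only rarely correct it by recursion. This principle comes from Anand and Jerrum [2], and [10, 21] combine it with approximate marginals. Our correction uses an importance weight that is unbiased and almost constant. Its acceptance test resembles the filter of [11]. A dynamic sampler driven by oracle calls also appears in [20].

*Stored samples give rough estimates.* A repair may condition on an event far too rare to occur in any stored sample. For matchings, we run Glauber dynamics for the conditioned model. After each short interval, we replace the state by a fresh stored sample, except along a few alternating paths. This cannot increase the divergence from equilibrium, and it keeps the description of the state short. For general MRFs, we resample a small region and read its boundary from a stored sample.

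*The samples can be reused.* The law of a repaired sample is essentially the same for all accurate estimates. Hence one pool can guide the repair of another, and the two remain essentially independent. They then exchange roles.

The last two steps are the main new ingredients.

## 5 Preliminaries

We write $x=e^{\pm\eta}y$ to mean $|\ln(x/y)|\le\eta$.

### 5.1 Boundary conditions

A *boundary condition* $B$ consists of a set $S$ of *removed* vertices and a label $a_{su}\in Q_s$ on each edge $su$ with $s\in S$ and $u\notin S$. Different edges leaving $s$ may carry different labels. The vertices outside $S$ are *free*. For free $u$, put
$$\psi_{B,u}(c)=\phi_u(c)\prod_{s\in S\cap\Gamma(u)}\phi_{su}(a_{su},c).$$
These functions and the edges between free vertices define a partition function $Z_B$. If $Z_B>0$, we call $B$ *feasible*. We then write $\mu_B$ for its Gibbs distribution and $\mu_{B,u}$, $\mu_{B,O}$ for its marginals on a vertex $u$ or a set $O$.

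Let $B^{u\leftarrow c}$ be obtained by removing $u$ and labeling its edges to free vertices with $c$. Then
$$\mu_{B,u}(c)=\psi_{B,u}(c)\,Z_{B^{u\leftarrow c}}/Z_B.\tag{1}$$

A *switch at $u$* is a pair $D=(B,B')$ of feasible boundary conditions with the same removed set that differ in exactly one label, on an edge entering $u$. Its *order* is $|S|$ and its *ratio* is $R(D)=Z_{B'}/Z_B$. Note that $B^{u\leftarrow c}=B'^{\,u\leftarrow c}$.

We use two facts about permissive instances and matchings. Feasibility can be checked from the labels. Also, two feasible boundary conditions with the same removed set are joined by an explicit sequence of switches, one for each differing label.

In a permissive instance, greedy assignment shows that every $B$ is feasible, so any fixed order of the labels works.

For matchings, say that the label on $su$ *points* if $a_{su}=u$. Then $B$ is feasible exactly when no vertex is pointed at twice. In that case $Z_B$ is the product of the weights of the pointing edges and the partition function of $H_B$. Here $H_B$ is the subgraph induced by the free vertices that are not pointed at. To preserve feasibility, we first change the labels whose new values do not point.

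When both ends are feasible, let $\mathrm{Ch}(B,u,c,c')$ be this sequence from $B^{u\leftarrow c}$ to $B^{u\leftarrow c'}$. It is empty if $c=c'$. Otherwise it has one switch at each free neighbor of $u$.

### 5.2 Recursive coupling

The optimal coupling $\pi[p,p']$ puts mass $\min(p,p')$ on the diagonal and pairs the two residual measures independently. It satisfies
$$\|\pi[p,p']-\pi[r,r']\|_1\le4\big(\|p-r\|_1+\|p'-r'\|_1\big).\tag{2}$$
Indeed, the diagonal and each of the two residuals change by at most the sum in parentheses. Renormalizing one residual costs that sum once more.

The *coupling tree* of a switch $D=(B,B')$ at $u$ is the following random tree. The root draws $(c,c')\sim\pi[\mu_{B,u},\mu_{B',u}]$, and *splits* if $c\ne c'$. Its children are the switches in $\mathrm{Ch}(B,u,c,c')$, with independent subtrees. Let $\mathrm{size}(D)$ be the expected number of nodes.

**Proposition 5.1.** There is a coupling of $\mu_B$ and $\mu_{B'}$ in which each vertex $z$ disagrees with probability at most the expected number of splitting nodes at $z$.

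*Proof.* Induct on the number of free vertices. Couple $u$ optimally, compose the couplings for the children, and take a union bound. ∎

## 6 Dynamic Sampling with Advice

Throughout this section, instances are permissive or are matching instances. Let $C$ be an integer upper bound on $\mathrm{size}(D)$ for all switches. For an integer $L\ge1$, set
$$K=32\Delta^2C^2L,\qquad\kappa=\frac1{4K},\qquad\eta=\frac{\kappa}{6\Delta K},\qquad k=8KL.\tag{3}$$

### 6.1 Repairing one sample

A *table* assigns a positive number $\hat R(D)$ to each switch. It is *accurate* if $\hat R(D)=e^{\pm\eta}R(D)$ for all $D$.

Fix a feasible $B$ and a free vertex $u$. We consider only spins $c$ for which $B^{u\leftarrow c}$ is feasible, and we let $c_0$ be the first of them. Define
$$z(c)=\frac{Z_{B^{u\leftarrow c}}}{Z_{B^{u\leftarrow c_0}}},\qquad\hat z(c)=\prod_{D\in\mathrm{Ch}(B,u,c_0,c)}\hat R(D),\qquad\xi(c)=\frac{z(c)}{\hat z(c)},$$
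$$s_B=\sum_c\psi_{B,u}(c)z(c),\qquad\hat s_B=\sum_c\psi_{B,u}(c)\hat z(c),\qquad\hat p_B(c)=\frac{\psi_{B,u}(c)\hat z(c)}{\hat s_B}.$$
The quantities with hats can be computed from the table. By (1),
$$\mu_{B,u}(c)=\hat p_B(c)\,\xi(c)\,\hat s_B/s_B.\tag{4}$$
For a switch $(B,B')$ at $u$, the functions $z,\hat z,\xi$ are the same on both sides, and $R(B,B')=s_{B'}/s_B$. We write $\hat\pi=\pi[\hat p_B,\hat p_{B'}]$.

**Algorithm 1.** In Est and Move, $u$ is the vertex of the switch. Move acts on a configuration $X$.

> **Spin**$(B,u)$. Repeatedly draw $c\sim\hat p_B$ until Coin$(B,u,c_0,c)$ returns heads. Return $c$.
>
> **Est**$(B,B')$. Let $c\leftarrow$ Spin$(B,u)$ and draw $c'\sim\hat\pi(\cdot\mid c)$. Return
> $$\frac{\hat s_{B'}}{\hat s_B}\cdot\frac{\hat z(c)}{\hat z(c')}\prod_{D\in\mathrm{Ch}(B,u,c,c')}\mathrm{Est}(D).$$
>
> **Coin**$(B,u,c,c')$.
> 1. Draw $x\in[0,1]$ uniformly. If $x\le1-2\kappa$, return heads.
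> 2. Compute $W=\frac{\hat z(c)}{\hat z(c')}\prod_{D\in\mathrm{Ch}(B,u,c,c')}\mathrm{Est}(D)$. Allow at most $K$ calls to Coin here, not counting calls nested inside those. If more are needed, give up and return heads.
> 3. Return heads if $x\le(1-\kappa)W$, and tails otherwise.
>
> **Move**$(B,B')$.
> 1. Let $c=X_u$ and draw $c'\sim\hat\pi(\cdot\mid c)$.
> 2. If Coin$(B,u,c,c')$ returns tails, replace $c'$ by Spin$(B',u)$.
> 3. Set $X_u\leftarrow c'$, and apply Move to the switches of $\mathrm{Ch}(B,u,c,c')$ in order.

For any table, Move takes the support of $\mu_B$ into that of $\mu_{B'}$, by induction on the number of free vertices. So all the conditional draws are well defined.

Now let an update change $\mathcal I$ into $\mathcal I'$ on the same vertex set. Let $S_0$ consist of the updated vertex or the two ends of the updated edge. The following procedure works in $\mathcal I'$.

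> **Repair**$(X)$.
> 1. Let $B$ remove $S_0$, with labels given by $X$. For matchings, a spin that names a deleted edge is read as $\bot$.
> 2. Starting from the empty boundary condition, draw a spin for each vertex of $S_0$ with Spin, and remove the vertex with that spin. Call the result $B'$.
> 3. Apply Move along the at most $2\Delta$ switches from $B$ to $B'$. Write the drawn spins into $X$.

In the *ideal* versions of these procedures, Coin$(B,u,c,c')$ is replaced by an independent coin with heads probability $(1-\kappa)\xi(c')/\xi(c)$. The next lemma is proved in Section 8.

**Lemma 6.1 (repair).** In (a) and (b), fix an accurate table for $\mathcal I'$ and let $X\sim\mu_{\mathcal I}$.

(a) The ideal Repair outputs an exact sample from $\mu_{\mathcal I'}$. It calls Move at most $4\Delta C$ times in expectation.

(b) The real and ideal Repair can be coupled so that, except with probability $O(\Delta Ce^{-L})$, they make the same calls to Move and give the same output, and the real one looks up only switches of order at most $k$.

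(c) For any table and any history, a call to Spin uses $\mathrm{poly}(K,q)$ look-ups and operations on boundary conditions in expectation. The same holds for a call to Move, excluding its recursive calls to Move.

### 6.2 The dynamic sampler

**Definition 6.2 (estimator).** An *estimator* receives $\eta\in(0,1)$ and a switch $D$ of order at most $k$ in the current instance. It may read independent samples from $\mu_{\mathcal J}$. Here $\mathcal J$ is either the current instance or an instance on the same vertex set that precedes it by one known update. The estimator stops within $T(k,\eta)$ steps and returns a positive number. With probability at least $3/4$ over the samples and its own coins, this number is $e^{\pm\eta}R(D)$.

**Lemma 6.3 (reduction).** Let $P\ge\max\{\Delta,q,C\}$. If a class has an estimator with $T(k,\eta)\le(Pk\log n/\eta)^{O(1)}$, then it has a dynamic sampler of cost $(P\log(n/\epsilon))^{O(1)}$.

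*Proof.* We first build a structure that lasts for $m=O(n\Delta)$ updates.

**Tables.** There are at most $(n+1)^kq^{2\Delta k}$ switches of order at most $k$. Let
$$J=\big\lceil8\big(L+k\ln(n+1)+2\Delta k\ln q\big)\big\rceil,\qquad N=J\cdot T(k,\eta).$$
A *pool* consists of $N$ configurations, divided into $J$ equal blocks. It defines a table as follows. To obtain $\hat R(D)$, run the estimator on each block with fresh coins and take the median.

Suppose that the pool consists of independent exact samples. By Hoeffding's inequality and a union bound, all entries of order at most $k$ are accurate except with probability $e^{-L}$.

Entries are computed on demand and remembered while the table is in use. In the analysis we regard them as drawn in advance, and we define the entries of larger order to be exact.

**Algorithm.** Keep two pools $\mathcal X$ and $\mathcal Y$, and output the first member of $\mathcal X$. Adding or deleting an isolated vertex is handled directly in every configuration. Any other update has two phases.

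1. Repair every member of $\mathcal Y$, using the table defined by $\mathcal X$.
2. Repair every member of $\mathcal X$, using the table defined by the new $\mathcal Y$.

The structure *halts* if a Repair tries to look up a switch of order greater than $k$, or tries to call Move more than $e^{L/2}$ times. After halting, it does no further work on its pools.

**Correctness.** Define an ideal structure that uses the ideal Repair, replaces any inaccurate table by the exact one, and never halts.

Its $2N$ configurations are independent exact samples after every phase. To see this, condition on the advising pool and on the table. By induction, the other pool still consists of independent samples from $\mu_{\mathcal I}$. By Lemma 6.1(a), it becomes a pool of independent samples from $\mu_{\mathcal I'}$. This law does not depend on what we conditioned on, so the pools remain independent.

Couple the two structures using Lemma 6.1(b). Say that the coupling *breaks* when a table is inaccurate or the exceptional event of that lemma occurs. Until the first break or halt, the real state equals the ideal state. So the probability of a break is at most
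$$\epsilon_1=O(mN\Delta Ce^{-L}).$$
Without a break, a halt requires some ideal Repair to exceed $e^{L/2}$ calls to Move. By Markov's inequality, this has probability at most $\epsilon_2=8mN\Delta Ce^{-L/2}$.

Since $N=\mathrm{poly}(P,L,\log n)$, we can choose $L=\Theta(\log(nP/\epsilon))$ so that $\epsilon_1e^{L/2}+\epsilon_2\le\epsilon$. The output then has error at most $\epsilon$.

**Time and space cost.** A real Repair calls Move at most $4\Delta C+\epsilon_1e^{L/2}\le4\Delta C+1$ times in expectation. A look-up costs $O(J\,T(k,\eta))$, and every boundary condition handled has $O(k)$ removed vertices. Lemma 6.1(c) now gives the time bound. The pools occupy $O(nN)$ words.

**Unlimited updates.** We use standard background rebuilding. A second structure holds the subinstance induced by the vertices with names at most $i$, starting from $i=0$. It processes each incoming update that lies inside this subinstance. After every incoming update it also increments $i$ and inserts vertex $i$, if present, with its edges.

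After $n$ updates, the second structure holds the whole instance and replaces the first. Then a new background structure starts. Each structure processes $O(n\Delta)$ operations in its lifetime, and the time per update grows by a factor $O(\Delta)$. ∎

The replacement only redirects a pointer. If the changed coordinates must also be listed, it adds $O(1)$ amortized time.

## 7 Advice from Stored Samples

### 7.1 Matchings

Let $\Lambda=1+\lambda\Delta$. Write $\mu_H$ and $Z(H)$ for the matching distribution and partition function of a weighted graph $H$. Since $Z(H)\le\Lambda Z(H-u)$, every vertex is unmatched with probability at least $1/\Lambda$.

Suppose that we have revealed the partners of some vertices in a random matching. The remainder is a random matching of an induced subgraph. Therefore:

$(\ast)$ Given all earlier answers, a vertex of unknown status is unmatched with probability at least $1/\Lambda$.

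Let $\mathcal E(f)=\sum_e\mathbb E[\mathrm{Var}_ef]$, where $\mathrm{Var}_e$ is the variance conditional on all edges other than $e$. This is the Dirichlet form of the Glauber dynamics in which each edge is resampled at the rings of a rate-one Poisson clock. We prove the following in Section 9.1.

**Lemma 7.1.** For every $f$, $\mathrm{Var}_{\mu_H}f\le C_{\mathrm P}\,\mathcal E(f)$, where $C_{\mathrm P}=O(\Lambda^7\log^2n)$.

**Lemma 7.2 (conditioning by swaps).** Let $G$ and $H$ be weighted graphs on $V$ that obey the degree and weight bounds. Suppose that they differ only on a given set $E_0$ of $r$ edges. Given independent samples from $\mu_G$, we can sample the status of a vertex under $\mu_H$ within error $\zeta$ in time $\mathrm{poly}(r,\Lambda,1/\zeta,\log n)$.

*Proof.* Let $X_0,X_1,\dots$ be the samples, and put $Y_0=X_0\setminus E_0$. Round $t\ge1$ has two steps.

1. Run the Glauber dynamics of $H$ from $Y_{t-1}$ for time $1/(12\Delta)$, obtaining $Y'$.
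2. Let $F_t$ be the union of the components of $Y'\triangle X_t$ that contain an endpoint of an edge of $E_0$. Set $Y_t=X_t\triangle F_t$.

**Convergence.** Exchange all the other components between $Y'$ and $X_t$. This is an involution on pairs of matchings. It preserves $\mu_H\otimes\mu_G$, because the exchanged edges have equal weights in $G$ and $H$. The first matching of the resulting pair is $Y_t$. So step 2 is a Markov kernel that preserves $\mu_H$, and it cannot increase the $\chi^2$-divergence from $\mu_H$.

By Lemma 7.1, step 1 multiplies this divergence by at most $\exp(-1/(6\Delta C_{\mathrm P}))$.

For a matching $M$ that avoids $E_0$ and has weight $w(M)$, we have $\Pr[Y_0=M]\le(1+\lambda)^rw(M)/Z(G)$. Also $Z(H)\le(1+\lambda)^rZ(G)$. Hence the initial divergence is at most $(1+\lambda)^{2r}$. After
$$\tau=\big\lceil12\Delta C_{\mathrm P}\big(r\ln(1+\lambda)+\ln(1/\zeta)\big)\big\rceil$$
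rounds, $Y_\tau$ is within total variation distance $\zeta/2$ of $\mu_H$.

**Implementation.** We store only $F_t$. A query to $Y_t$ reads $F_t$ and $X_t$, and never refers to earlier rounds.

To query an edge of $Y'$, generate clocks on demand. An edge that does not ring keeps its state. Otherwise, find its cluster of adjacent ringing edges, and replay the rings of that cluster starting from $Y_{t-1}$.

At most $(2e\Delta)^s$ connected sets of $s$ edges contain a given edge. So its cluster has size at least $s$ with probability at most $(e/6)^s\le2^{-s}$. An edge rings at least $s$ times with probability at most $2^{-s}$. Except with probability $\zeta/4$, all cluster sizes and ring counts in all rounds are therefore $O(\log(n\Delta\tau/\zeta))$.

To find $F_t$, follow the alternating components in both directions from the endpoints of $E_0$, stopping at visited vertices. There are at most $4r$ directions. The sample $X_t$ is independent of $Y'$. By $(\ast)$, each new probe of $X_t$ ends the current direction with probability at least $1/\Lambda$. A round thus takes $O(r\Lambda)$ probes and queries in expectation.

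By Markov's inequality, we may stop after polynomially many steps at the price of a further error $\zeta/4$. ∎

*Proof of Theorem 3.1.* Call a switch *trivial* if neither of its two differing labels points. A trivial switch has ratio $1$ and never splits.

Consider a nontrivial switch on an edge $su$. On the pointing side, $u$ has spin $s$. On the other side, its spin is a free neighbor or $\bot$, and it is $\bot$ with probability at least $1/\Lambda$. The first case gives one nontrivial child, and the second gives none. So the coupling tree has at most $\Lambda$ nontrivial nodes in expectation, and $\mathrm{size}(D)\le\Delta\Lambda$.

If $B'$ is the pointing side, then
$$R(B,B')=\lambda_{su}\Pr_{\mu_{H_B}}[u\text{ is unmatched}].$$
The reverse switch has the reciprocal ratio. Regard $H_B$ as a graph on $V$ by leaving the other vertices isolated. It differs from the graph of $\mathcal J$ on at most $2k\Delta^2$ edges, which can be listed locally. Apply Lemma 7.2 with $\zeta=\eta/(8\Lambda)$, and average $O(\zeta^{-2})$ independent runs. This gives an estimator, and Lemma 6.3 completes the proof. ∎

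### 7.2 General MRFs

Assume Condition 3.2. Put $\alpha=(1-\delta)/(\Delta-1)$, and let $g(u,z)=\sum_\omega\alpha^{|\omega|}$, summed over all self-avoiding walks $\omega$ from $u$ to $z$. This function is symmetric, and $g(u,u)=1$. The next two lemmas are proved in Section 9.2.

**Lemma 7.3.** The coupling tree of a switch at $u$ has at most $2A/\delta$ splitting nodes in expectation. The expected number at any vertex $z$ is at most $A\sqrt{g(u,z)}$.

**Lemma 7.4 (screening).** Let $(B_1,B_2)$ be a switch at $v$, and let $0<\theta\le1$. Let $O$ be a set of free vertices such that $g(v,w)<\theta$ whenever $w$ is in $O$ or adjacent to $O$. Then
$$d_{TV}(\mu_{B_1,O},\mu_{B_2,O})^2\le\frac{2\Delta A^2\sqrt\theta\,(1+\ln n)}{b\delta}.$$

Random boundary conditions were used to estimate marginals in [1]. Here we read the boundary from a sample of a different distribution. Lemma 7.4 shows that a region of polynomial size hides the difference.

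*Proof of Theorem 3.3.* Lemma 7.3 gives $\mathrm{size}(D)\le1+2\Delta A/\delta$. It remains to construct an estimator.

Let $(B,B')$ be a switch at $u$ with removed set $S$, where $|S|\le k$. By (1), $R(B,B')=h(B,B')/h(B',B)$. Both terms are at least $b$, and each is the mean of a known $[0,1]$-valued function of the spin at $u$. It therefore suffices to sample from $\mu_{B,u}$, and likewise from $\mu_{B',u}$, within error $O(\zeta)$. We take $\zeta$ to be a small multiple of $\eta b$ and average $O(\zeta^{-2})$ runs.

Let $S_0$ be the set of at most two vertices inside which $\mathcal J$ differs from the current instance. Let $\partial$ be the set of outside neighbors of $S\cup S_0$. Call $z$ *heavy* if $g(v,z)\ge\theta$ for some $v\in\partial$, where $\theta$ is chosen below.

**Finding the heavy vertices.** Consider the following random walk from $v$. Its first step goes to each neighbor with probability $\alpha/2$. Each later step goes to each unvisited neighbor with probability $\alpha$. With the remaining probability, it stops. The walk visits $z$ with probability at least $g(v,z)/2$, and its expected length is at most $1/\delta$.

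Run $\lceil(2/\theta)\ln(n/\zeta)\rceil$ walks from every $v\in\partial$. They visit all heavy vertices except with probability $\zeta$. Let $U$ consist of the vertices outside $S$ that lie in $S_0$, are visited, or are adjacent to a visited vertex. Then $u\in U$. Put $O=V\setminus(S\cup U)$.

**Sampling.** Take a stored sample $X$. Run the static sampler on $U$, using the labels of $B$ on edges from $S$ and the spins of $X$ on edges from $O$. Return the spin at $u$.

If $X_O$ had law $\mu_{B,O}$, only the error of the static sampler would remain. Conditioning on the spins in $S\cup S_0$ shows that both laws are mixtures of distributions $\mu_{B_1,O}$, where $B_1$ has removed set $S\cup S_0$. Any two such boundary conditions are joined by at most $\Delta(k+2)$ switches at vertices of $\partial$.

By Lemma 7.4, the two laws are within $\zeta$ of each other for some $\theta=1/\mathrm{poly}(P,k,1/\zeta,\log n)$. The expected size of $U$ is then polynomial in the same quantities. By Markov's inequality, we may abort when the walks exceed a polynomial bound, at the price of a further error $\zeta$. Lemma 6.3 completes the proof. ∎

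## 8 Proofs for Dynamic Sampling with Advice

This section proves Lemma 6.1. For an accurate table, both $\xi(c)$ and $s_B/\hat s_B=\sum_c\hat p_B(c)\xi(c)$ are $e^{\pm\Delta\eta}$. We also use
$$y=e^{\pm\kappa}\quad\Longrightarrow\quad1-2\kappa\le(1-\kappa)y\le1.\tag{5}$$
In particular, the ideal coins are well defined and show tails with probability at most $2\kappa$.

### 8.1 Analysis of the ideal procedures

**Spin.** A trial accepts $c$ with probability proportional to $\hat p_B(c)\xi(c)$. By (4), the output has law $\mu_{B,u}$.

**Est.** By (4), the pair $(c,c')$ has probability
$$\hat\pi(c,c')\,\xi(c)\,\hat s_B/s_B.\tag{6}$$
The ratios of the children multiply to $z(c')/z(c)$. Hence
$$\frac{\mathrm{Est}(B,B')}{R(B,B')}=\frac{\hat s_{B'}}{s_{B'}}\cdot\frac{s_B}{\hat s_B}\cdot\frac{\xi(c')}{\xi(c)}\prod_{D\in\mathrm{Ch}(B,u,c,c')}\frac{\mathrm{Est}(D)}{R(D)}.$$
Given $(c,c')$, the factors in the product are independent. They have mean one, by induction on the number of free vertices. By (6), the whole expression has mean
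$$\frac{\hat s_{B'}}{s_{B'}}\sum_{c'}\hat p_{B'}(c')\xi(c')=1.$$
Each call contributes four factors of the form $e^{\pm\Delta\eta}$. So, if $t$ is the total number of calls to Est,
$$\mathbb E[\mathrm{Est}(D)]=R(D),\qquad\mathrm{Est}(D)=e^{\pm4\Delta\eta t}R(D).\tag{7}$$

**Move.** Suppose that $X\sim\mu_B$. The proposed pair again has law (6). The probability of proposing $c'$ and seeing heads is therefore proportional to $\hat p_{B'}(c')\xi(c')$, and so to $\mu_{B',u}(c')$. On tails, $c'$ is redrawn from $\mu_{B',u}$. Thus the final $c'$ has law $\mu_{B',u}$.

Given $c$ and the final $c'$, the rest of $X$ has law $\mu_{B^{u\leftarrow c}}$. By induction, each recursive call receives and returns a correctly distributed configuration. So the output has law $\mu_{B'}$.

**Repair.** Given its spins on $S_0$, the rest of $X$ has law $\mu_B$, since the update changes only functions inside $S_0$. The new spins on $S_0$ have their marginal law under $\mu_{\mathcal I'}$ and are independent of $X$. The calls to Move then make the output exact.

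**Size of the recursion.** By (4), $\|\mu_{B,u}-\hat p_B\|_1\le4\Delta\eta$, and the same holds for $B'$. By (2), the law (6) is within total variation distance $18\Delta\eta\le\kappa$ of the optimal coupling of the true marginals. The redraw in Move adds at most $2\kappa$. So in both Est and Move,
$$\mathbb E\sum_{D'\text{ child of }D}\mathrm{size}(D')\le\mathrm{size}(D)-1+3\kappa\Delta C\le\mathrm{size}(D)-\tfrac12.\tag{8}$$

Each recursive Move receives a correctly distributed input, so linearity of expectation applies even though sibling calls are dependent. Induction with (8) bounds the expected number of calls by $2\,\mathrm{size}(D)$. It also bounds the expected number at depth $j$ by
$$\big(1-\tfrac1{2C}\big)^j\,\mathrm{size}(D).\tag{9}$$
Repair starts at most $2\Delta$ such recursions. This proves (a).

### 8.2 Implementation of the coins

**One level.** Consider a call to Coin whose inner coins are ideal. Let $W$ be the value that step 2 would compute without its limit. We may regard $W$ as drawn independently of $x$, whether or not step 2 is reached. Let $t$ be the number of calls to Est in this computation. By (7),
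$$\mathbb EW=\xi(c')/\xi(c),\qquad|\ln W|\le2\Delta\eta+4\Delta\eta t.\tag{10}$$

To bound $t$, track the sum of $\mathrm{size}(D)$ over the pending switches. It starts at no more than $\Delta C$. By (8), each call changes it by at most $-1/2$ in conditional expectation. Given the past, the change lies in an interval of length $\Delta C$. The Azuma–Hoeffding inequality gives
$$\Pr[t>j]\le\exp\big(-j/(8\Delta^2C^2)\big)\qquad\text{for }j\ge4\Delta C.\tag{11}$$

Let $\mathcal B$ be the event that more than $K$ inner coins are needed. Each call to Est uses exactly one heads. So $\mathcal B$ implies that $t>K/2$, or that at least $K/2$ of the first $K$ coins show tails. Therefore
$$\Pr[\mathcal B]\le e^{-2L}+2^K(2\kappa)^{K/2}\le2e^{-2L}.$$
By (10) and (11), we also have
$$\mathbb EW^2\le\sum_{j\ge0}e^{-4jL}e^{2\kappa(j+1)}\le2.$$

Outside $\mathcal B$ we have $t\le K$, and hence $W=e^{\pm\kappa}$. By (5), the conditional probability of heads is then exactly $(1-\kappa)W$. So the heads probability differs from the ideal one by at most
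$$\Pr[\mathcal B]+\mathbb E[W\mathbf 1_{\mathcal B}]\le\Pr[\mathcal B]+\sqrt{2\Pr[\mathcal B]}\le4e^{-L}.$$

**All levels.** The real Coin terminates, because it makes at most $K$ direct calls, each with more removed vertices. Let $\epsilon^*$ be the largest error in its heads probability over all arguments. Step 2 is reached with probability $2\kappa$. Coupling each inner call with an ideal coin gives
$$\epsilon^*\le4e^{-L}+2\kappa K\epsilon^*=4e^{-L}+\epsilon^*/2.$$
Thus $\epsilon^*\le8e^{-L}$.

**Cost.** For any table, a call to Coin makes at most $2\kappa K=1/2$ direct calls to Coin in expectation. The expected number at nesting depth $j$ is therefore at most $2^{-j}$. Each call does $\mathrm{poly}(K,q)$ work of its own. Every coin shows heads with probability at least $1/2$, so Spin makes at most two trials in expectation. This proves (c).

**Proof of (b).** The ideal Repair uses $O(\Delta C)$ coins in expectation. Couple each with the corresponding real call. The two disagree with probability at most $8e^{-L}$, and the real call reaches nesting depth $2L$ with probability at most $e^{-L}$. By (9), some Move reaches depth $2CL$ with probability at most $2\Delta Ce^{-L}$.

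Each level of Coin removes at most $K+2\le2K$ further vertices. If none of these events occurs, every switch looked up has order at most $3+2CL+4KL\le k$. ∎

## 9 Proofs for the Estimators

### 9.1 Matchings

Lemma 7.1 follows the local-to-global method of [6], with the path encoding of Jerrum and Sinclair [16]. Swaps along alternating paths are classical, see also [3]. For fixed weights, static sampling is now possible in near-linear time [22]. We include a proof because we need unequal weights and explicit dependence on $\lambda$.

*Proof of Lemma 7.1.* Let $X,Y\sim\mu=\mu_H$ be independent. We first show that
$$\sum_e\mathrm{Var}\big(\mathbb E[f(X)\mid\mathbf 1_{e\in X}]\big)\le C_{\mathrm P}\,\mathcal E(f).\tag{12}$$

Swapping the component $\Pi_e$ of $e$ in $X\triangle Y$ maps the event $\{e\in X\setminus Y\}$ onto $\{e\in Y\setminus X\}$ and preserves measure. On the first event, $X$ and $X\triangle\Pi_e$ therefore have the two conditional laws of $\mu$ given the state of $e$. By Jensen's inequality, the term of $e$ in (12) is at most
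$$\mathbb E\big[\mathbf 1_{e\in X\setminus Y}\big(f(X)-f(X\triangle\Pi_e)\big)^2\big].$$
So the left side of (12) is at most $\mathbb E\sum_\Pi|\Pi|\,(f(X)-f(X\triangle\Pi))^2$, where $\Pi$ ranges over the components of $X\triangle Y$.

Transform $X$ into $X\triangle\Pi$ as follows. Take the $Y$-edges in order along $\Pi$. For each, remove the adjacent $X$-edges that are still present, and then insert it. If $\Pi$ is a single $X$-edge, just remove it. Each $e\in\Pi$ is flipped once, between matchings $M_e\ni e$ and $M_e-e$. By Cauchy–Schwarz, our bound is at most
$$\mathbb E\sum_\Pi|\Pi|^2\sum_{e\in\Pi}\big(f(M_e)-f(M_e-e)\big)^2.\tag{13}$$

Fix $M=M_e$. At most four interior vertices of $\Pi$ are uncovered by $M$. These are exactly the vertices of degree two in $(Y\setminus\Pi)\cup(\Pi\setminus M)$. Deleting at most four edges of $\Pi$ from this set gives a matching $M'$ with
$$\mu(X)\mu(Y)\le\lambda^4\mu(M)\mu(M').$$

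We can recover $\Pi$ from $(M,e,M')$ by starting with the component of $e$ in $M\triangle M'$. At most four times, we append a deleted edge at one end, together with the component at its other endpoint. There are then two ways to divide $\Pi$ between $X$ and $Y$. So each triple arises at most $2(2\Delta+1)^4$ times. Moreover $|\Pi|\le9\ell$, where $\ell$ is the length of the longest component of $M\triangle M'$.

For fixed $M$ and $M'\sim\mu$, property $(\ast)$ and a union bound over starting vertices give $\mathbb E\ell^2=O(\Lambda^2\log^2n)$. Hence (13) is at most
$$O(\lambda^4\Delta^4\Lambda^2\log^2n)\sum_M\sum_{e\in M}\mu(M)\big(f(M)-f(M-e)\big)^2.$$
Dividing each term of the double sum by $1+\lambda_e$ gives $\mathcal E(f)$. This proves (12).

Now reveal the states of the $m$ edges in uniformly random order. Every conditional law is the matching distribution of a subgraph, so (12) applies to it. After $j$ steps, each edge is unrevealed with probability $(m-j)/m$. The next increment of the martingale of conditional expectations of $f$ therefore has second moment at most
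$$\frac{C_{\mathrm P}}{m-j}\cdot\frac{m-j}m\,\mathcal E(f).$$
Summing over $0\le j<m$ proves the lemma. ∎

### 9.2 General MRFs

The next proof uses the $\ell_2$ form of correlation decay from [23].

*Proof of Lemma 7.3.* Each node of the coupling tree of $D$ determines a self-avoiding walk from $u$. Let $\mathcal W$ be a set of self-avoiding walks from $u$, none a prefix of another. We claim that
$$\mathbb E\sum_{D'\text{ with walk in }\mathcal W}\rho(D')\le\rho(D)\Big(\sum_{\omega\in\mathcal W}\alpha^{|\omega|}\Big)^{1/2}.$$
This is an equality if $\mathcal W$ consists of the walk of length zero. Otherwise, let $\mathcal W_w$ contain the walks whose second vertex is $w$. By induction, the left side is at most
$$\sum_w\mathbb E[\mathbf 1_{c\ne c'}\rho(D_w)]\Big(\sum_{\omega\in\mathcal W_w}\alpha^{|\omega|-1}\Big)^{1/2}.$$
Cauchy–Schwarz and the decay condition prove the claim.

A node $D'$ splits with probability at most $A\rho(D')$. Taking $\mathcal W$ to be the walks that end at $z$ gives the bound at $z$.

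Since $u$ has a removed neighbor, there are at most $(\Delta-1)^j$ walks of length $j$ through free vertices. So the expected number of splitting nodes is at most $A\sum_{j\ge0}(1-\delta)^{j/2}\le2A/\delta$. ∎

The next proof reveals vertices in random order, as in [9, 5].

*Proof of Lemma 7.4.* Choose $i\in\{1,2\}$ uniformly and draw a configuration from $\mu_{B_i}$. Reveal its spins on $O$ in uniformly random order. Let $\Theta$ be the posterior probability that $i=2$. It is a martingale, and the distance to be bounded equals $2\,\mathbb E|\Theta_{\rm final}-1/2|$.

Write $D=(B_1,B_2)$, and let $D^\sigma$ be the switch obtained by removing the revealed vertices with their spins $\sigma$. By (1), the posterior odds are $R(D^\sigma)/R(D)$.

Suppose that $z$ is revealed next. Changing its spin amounts to at most $\Delta$ switches at neighbors $w$ of $z$, each with $g(w,v)<\theta$. By Proposition 5.1 and Lemma 7.3, this changes the marginal at $v$ by at most $\Delta A\sqrt\theta$ on either side. The functions $\psi$ at $v$ do not change, because $g(v,v)=1$ implies that $v$ is not adjacent to $O$.

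The ratio of a switch is a quotient of two overlaps, each at least $b$. So the log-odds change by at most $2\Delta A\sqrt\theta/b$. The possible next values $\Theta'$ thus lie in an interval of length $\Delta A\sqrt\theta/(2b)$, which contains their mean $\Theta$.

Let $d_z$ be the total variation distance between the two current marginals at $z$. Bayes' rule gives $\mathbb E|\Theta'-\Theta|=2\Theta(1-\Theta)d_z\le d_z/2$. Hence
$$\mathbb E(\Theta'-\Theta)^2\le\frac{\Delta A\sqrt\theta}{4b}\,d_z.$$

Proposition 5.1 and Lemma 7.3, applied to $D^\sigma$, give $\sum_zd_z\le2A/\delta$. When $j$ vertices remain, each is chosen with probability $1/j$. Summing over $j$ gives
$$\mathbb E\big(\Theta_{\rm final}-\tfrac12\big)^2\le\frac{\Delta A^2\sqrt\theta\,(1+\ln n)}{2b\delta}.$$
The lemma follows from Cauchy–Schwarz. ∎

### 9.3 Applications

We prove Corollary 3.4 by checking the hypotheses of Theorem 3.3.

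**Ising model.** A switch changes the log-odds at $u$ by $4|\beta|$, so it changes the marginal by at most $\tanh|\beta|$. Condition 3.2 holds with $\rho\equiv1$, $A=1/(\Delta-1)$ and $b=1/3$, since $e^{-2|\beta|}\ge1/3$.

**Hardcore model.** Let $p=p(D)$ be the probability that $D$ splits. It is the occupation probability of $u$ on the side where the differing label is $0$. Changing that label to $1$ multiplies the partition function by $1-p$. Thus $p\le\lambda/(1+\lambda)$, and we may take $b=1/5$.

We use the potential $\rho(D)=\sqrt{p/\lambda}$, which corresponds to that of [18, 23]. Domination holds with $A=\lambda$.

Decay is trivial if $p=0$. Otherwise, let $p_w=p(D_w)$, $d=\Delta-1$ and $x=\frac1d\sum_wp_w$. By (1) and the AM–GM inequality,
$$\frac p{1-p}=\lambda\prod_w(1-p_w)\le y:=\lambda(1-x)^d\le4.$$
On $[0,1]$, the function $(1-x)^d(d^2x-1)$ is largest at $x=1/d$, where it equals $1/\lambda_c$. Therefore
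$$d^2xy\le y+1-\delta\le(1-\delta/5)(1+y).$$
This gives $p\sum_wp_w\le(1-\delta/5)/d$. The left side of the decay condition equals $\rho(D)^2\,p\sum_wp_w$. So Condition 3.2 holds with $\delta/5$ in place of $\delta$.

**Static samplers for these two models.** Polynomial mixing at the threshold is proved in [4], using the localization method of [8]. See also [7] for a version that tilts edges. We need a bound that is uniform below the threshold, so we give the argument.

**Lemma 9.1.** In the hardcore and Ising regimes of Corollary 3.4, under any boundary condition,
$$\mathrm{Var}f\le(2/\delta)^{O(1)}\sum_v\mathbb E[\mathrm{Var}_vf].$$

*Proof.* A boundary condition only deletes vertices or changes fields, so we may assume that it is empty.

For the hardcore model, let the events $\mathcal A_i$ be "$v$ is occupied", and put $t_*=3$. For the Ising model with $\beta\ne0$, take two events per edge, one for each pair of spins that the interaction favors, and put $t_*=2|\beta|$. In both cases each vertex is involved in $O(1/t_*)$ events.

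Draw a configuration, and announce each true event at an independent exponential time of rate one. The posterior $\mu_t$ at time $t\le t_*$ is the same model with some spins fixed. Its fugacity is $e^{-t}\lambda$, or its interaction strength is $|\beta|-t/2$. Its distance $\delta_t$ from the threshold satisfies
$$\delta_t\ge\max\{\delta,\ 3t/(4t_*)\}.$$
For the Ising model, this uses $\tanh((1-s)x)\le(1-3s/4)\tanh x$, which holds for $s\in[0,1]$ when $0\le\tanh x\le1/2$.

Let $\mathcal V(t)=\mathbb E[\mathrm{Var}_{\mu_t}f]$. An unannounced event $\mathcal A_i$ is announced at rate $\mu_t(\mathcal A_i)$. Summing the squared jumps of the posterior mean gives
$$-\mathcal V'(t)=\mathbb E\sum_i\frac{\mathrm{Cov}_{\mu_t}(f,\mathbf 1_{\mathcal A_i})^2}{\mu_t(\mathcal A_i)},$$
where events of probability zero are omitted. The sum is at most $\mathrm{Var}_{\mu_t}f$ times the largest eigenvalue of the covariance matrix of the functions $\mathbf 1_{\mathcal A_i}/\sqrt{\mu_t(\mathcal A_i)}$. That matrix is similar to the matrix with entries $\mu_t(\mathcal A_j\mid\mathcal A_i)-\mu_t(\mathcal A_j)$.

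Conditioning on $\mathcal A_i$ fixes at most two spins, and changing these takes at most $2\Delta$ switches. In both models $A=O(1/\Delta)$. By Proposition 5.1 and Lemma 7.3, the laws $\mu_t(\cdot\mid\mathcal A_i)$ and $\mu_t$ can be coupled with $O(1/\delta_t)$ expected disagreements. So the absolute row sums of the last matrix are $O(1/(t_*\delta_t))$. Integrating gives
$$\mathcal V(0)\le(2/\delta)^{O(1)}\,\mathcal V(t_*).$$

At time $t_*$, the Ising posterior is a product measure, as is the model with $\beta=0$. The hardcore posterior has fugacity at most $0.6/\Delta$. Path coupling and [17, Theorem 13.1] give the desired inequality for these measures with constant $5/2$. Finally, conditioning on the announcements can only decrease the average of $\mathrm{Var}_vf$. ∎

On $m$ free vertices, start Glauber dynamics from the empty set, or from the spins aligned with the fields. This state has probability $e^{-O(m)}$. Lemma 9.1 then gives error $\zeta$ in time $\mathrm{poly}(m,\Delta,1/\delta,\log(1/\zeta))$.

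**Colorings.** We bound the marginals as in [15]. Let $u$ have $r\le\Delta-1$ free neighbors, and condition on the colors of all other free vertices. There are no triangles, so these neighbors are mutually nonadjacent. The $i$-th has a list $L_i$ of at least $q-\Delta+1$ available colors.

The labels leave $\ell\ge q-\Delta+r$ colors available at $u$. An available color $c$ has weight $y_c=\prod_i(1-\mathbf 1_{c\in L_i}/|L_i|)\le1$. By the AM–GM inequality,
$$\sum_cy_c\ge\ell\prod_i\Big(1-\frac1{|L_i|}\Big)^{|L_i|/\ell}\ge\ell e^{-r'/\ell},\qquad r'=r\Big(1+\frac1{q-\Delta}\Big)\le r+2.$$

Let $a=\alpha^*-1$ and $F(x)=(a+x)e^{-x/(a+x)}$. Then $F(1)=1$, and $(\ln F)'(x)=x/(a+x)^2$ lies in $[0,1/3]$. So $F$ is increasing, and $F(x)\ge\max\{a,\sqrt x\}$ on $[0,1]$.

Since $\ell\ge a\Delta+r'$, we obtain $\sum_cy_c\ge\Delta F(r'/\Delta)\ge\Delta F(r/\Delta)$. Every marginal probability at $u$ is therefore at most $1/\max\{2,\sqrt{r\Delta}\}$.

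Suppose that a switch changes a label from $j$ to $j'$. It splits with probability $\max\{\mu_{B,u}(j'),\mu_{B',u}(j)\}$, and its overlap is $1-\mu_{B,u}(j')$. With $\rho\equiv1$, the left side of the decay condition is at most $1/\Delta$. So Condition 3.2 holds with $\delta=1/\Delta$, $A=1$ and $b=1/2$.

For the static sampler, we use the list-coloring theorem of [12]. Fix $\gamma>0$, and consider a triangle-free graph with $m$ vertices and maximum degree $\Delta'\ge3$. If all lists satisfy $|L(v)|-\deg(v)\ge(\alpha^*+\gamma-1)\Delta'$, then Glauber dynamics reaches error $\zeta$ in $\mathrm{poly}(m,\log(q/\zeta))$ steps. Our boundary conditions give $|L(v)|-\deg(v)\ge q-\Delta$, so the theorem applies. Free subgraphs of maximum degree at most two are sampled by dynamic programming. This completes the proof of Corollary 3.4. ∎

## 10 Conclusion and Open Problems

In the models considered here, a small pool of samples contains enough information to estimate every conditional marginal that a repair needs. Two pools can therefore maintain each other. This gives update times polynomial in all parameters, including for matchings, where local sampling without stored data is superpolynomial.

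Three questions remain open.

1. Can the samples be made exact at the same cost? Our algorithm cannot detect an inaccurate table.
2. Can matchings be maintained in polylogarithmic time with no dependence on $\Delta$? This would be a dynamic counterpart of [22].
3. Can polynomial dependence on the parameters be achieved with sublinear extra space?

## References

[1] K. Anand, W. Feng, G. Freifeld, H. Guo, J. Wang. Approximate counting for spin systems in sub-quadratic time. *TheoretiCS*, 2025.

[2] K. Anand, M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 2022.

[3] J. van den Berg. On the absence of phase transition in the monomer-dimer model. In *Perplexing Problems in Probability*, 1999.

[4] X. Chen, Z. Chen, Y. Yin, X. Zhang. Rapid mixing at the uniqueness threshold. arXiv:2411.03413.

[5] X. Chen, W. Feng, H. Guo, X. Zhang, Z. Zou. Deterministic counting from coupling independence. arXiv:2410.23225.

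[6] X. Chen, W. Feng, Z. Ju, T. Miao, Y. Yin, X. Zhang. Faster mixing of the Jerrum–Sinclair chain. arXiv:2504.02740.

[7] X. Chen, Z. Ju, T. Miao, Y. Yin, X. Zhang. Edge-tilting field dynamics: rapid mixing at the uniqueness threshold and optimal mixing for Swendsen–Wang dynamics. arXiv:2604.10525.

[8] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

[9] Z. Chen, K. Liu, N. Mani, A. Moitra. Strong spatial mixing for colorings on trees and its algorithmic applications. *FOCS*, 2023.

[10] E. Davies, B. Tan. Perfect marginal sampling throughout strict tree uniqueness. arXiv:2612.19537.

[11] W. Feng, H. Guo, Y. Yin. Perfect sampling from spatial mixing. arXiv:1907.06033.

[12] W. Feng, H. Guo, Y. Yin, C. Zhang. Rapid mixing from spectral independence beyond the Boolean domain. arXiv:2007.08091.

[13] W. Feng, K. He, X. Sun, Y. Yin. Dynamic MCMC sampling. arXiv:1904.11807. Later version titled *Dynamic inference in probabilistic graphical models*.

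[14] W. Feng, N. Vishnoi, Y. Yin. Dynamic sampling from graphical models. *STOC*, 2019.

[15] L. A. Goldberg, R. Martin, M. Paterson. Strong spatial mixing with fewer colors for lattice graphs. *SIAM J. Comput.*, 2005.

[16] M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.*, 1989.

[17] D. Levin, Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.

[18] L. Li, P. Lu, Y. Yin. Correlation decay up to uniqueness in spin systems. *SODA*, 2013.

[19] H. Liu, C. Wang, Y. Yin. Local Gibbs sampling beyond local uniformity. arXiv:2502.10795.

[20] H. Liu, C. Wang, Y. Yin, Y. Zhang, C. Zhou. A counting and sampling Lovász local lemma. arXiv:2608.08616.

[21] H. Liu, C. Wang, Y. Yin, C. Zhou. Exact local sampling from coupling independence. arXiv:2612.31093.

[22] T. Miao, Y. Yin. Sampling matchings in near-linear time. arXiv:2609.21936.

[23] A. Sinclair, P. Srivastava, D. Štefankovič, Y. Yin. Spatial mixing and the connective constant: optimal bounds. *Probab. Theory Related Fields*, 2017.

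[24] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.
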